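# A Short Proof of Duality and Convergence for Continuous-time Dynamic Network Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimum cost flows in continuous time, with piecewise linear transit costs, continuous piecewise linear storage capacities, and piecewise constant supply rates, storage costs, arc capacities and transit times. The main theorem of Hashemi, Nasrabadi and Skutella says that this problem has no duality gap. It also encloses the optimum between two static flow problems, whose values differ by at most a constant times the mesh of any time partition compatible with the data and the transit times.

We give a simpler proof. The lower bound comes from one weighted average of a feasible flow and uses no dual problem. The duality statement comes from one least-squares problem and uses no partition, so it also covers incommensurable transit times. For feasible instances with a compatible partition, we deduce the convergence of their descent algorithm, and of their adaptive algorithms provided that a class of largest error is refined at each step.

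**Keywords:** Dynamic network flows, continuous linear programming, discretization, duality, averaging.

## 1 Introduction

In models of traffic, production and communication, flow needs time to cross an arc, may wait at nodes, and meets costs and capacities that change while it travels. The study of flows over time goes back to Ford and Fulkerson [6]. When time is continuous, the minimum cost problem is an infinite-dimensional linear program. One then has to ask whether its value equals that of its dual, and how well finite problems approximate it. Hashemi, Nasrabadi and Skutella [8] treat both questions for a general class of networks. Our purpose is to give a shorter and self-contained proof of their answer.

### 1.1 Problem Description and Formulation

Let $(N,A)$ be a finite directed graph and $T>0$ a time horizon. An arc $(i,j)$ has a cost $c_{ij}(t)$, a capacity $a_{ij}(t)\ge0$ and a transit time $\lambda_{ij}(t)\ge 0$. A node $i$ has a supply rate $r_i(t)$, a storage cost $d_i(t)$, a storage capacity $b_i(t)$ and an initial storage $y_i(0)$. Put $\bar r(t)=\int_0^t r(\tau)\,d\tau$. As in Sections 2 and 3 of [8], we assume the following throughout.

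**Assumption 1.** *The functions $a,d,r,\lambda$ are piecewise constant, $c$ is piecewise linear, and $b$ is continuous and piecewise linear, each with finitely many pieces.*

Let $X$ be the set of measurable $x:[0,T]\to\mathbb R^A$ with $0\le x\le a$, where functions equal almost everywhere are identified. A flow $x\in X$ determines the continuous storage function $y=y_x$ given by

$$
y_i(t)=y_i(0)+\bar r_i(t)-\sum_{j:(i,j)\in A}\int_0^t x_{ij}(\tau)\,d\tau+\sum_{j:(j,i)\in A}\int_{\{\tau\ge0\,:\,\tau+\lambda_{ji}(\tau)<t\}}x_{ji}(\tau)\,d\tau. \tag{1}
$$

The *Continuous-time Dynamic Network Flow Problem* is

$$
\text{CDNFP}:\quad \min\ C(x):=\int_0^T\big(c^\top x+d^\top y_x\big)\,dt\quad\text{over}\quad F:=\{x\in X:\ 0\le y_x\le b\}.
$$

Its dual in [8] is

$$
\begin{aligned}
\text{CDNFP}^*:\quad\max\ \ & W:=-\int_0^T (y(0)+\bar r)^\top d\pi-\int_0^T a^\top\rho\,dt-\int_0^T b^\top d\eta\\
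\text{s.t.}\ \ & (\nabla\pi)_{ij}(t):=\pi_i(t)-\pi_j(t+\lambda_{ij}(t))\le c_{ij}(t)+\rho_{ij}(t),\\
& \eta(t)\ \text{ and }\ \mu(t):=\pi(t)+\eta(t)-\int_t^T d(\tau)\,d\tau\ \text{ nondecreasing}.
\end{aligned}
$$

Here $\rho\ge0$ is bounded and measurable. The functions $\pi$ and $\eta$ are right continuous, of bounded variation, and zero from time $T$ on. Stieltjes integrals are taken over $(0,T]$.

We write $V[\cdot]$ for the optimum value of a problem, with value $+\infty$ for an infeasible minimization problem, and abbreviate $V=V[\text{CDNFP}]$.

### 1.2 Results from the Literature

Anderson and Philpott [2] prove weak duality for flows in continuous time. For separated continuous linear programs, Pullan [13] introduced the type of dual used above, two discretizations $DP$ and $AP$, and an algorithm that patches their solutions together. He later treated rational delays [14] and proved convergence for a class of such algorithms [15]. Philpott and Craddock [12] introduced adaptive refinement for networks, and Luo and Bertsimas [11] treated state constraints.

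The proof in [8] follows this line. It writes down the linear programming dual of $AP$, interpolates three families of dual variables, and compares objective values by an argument from [11]. It then passes to the limit along finer partitions. The convergence proofs for the algorithms refer to [12] and [15]. Shindin and Weiss [17] also prove duality by discretization, for programs with constant coefficients under a Slater condition. Koch and Nasrabadi [9] instead use augmenting paths, and obtain dual attainment for piecewise analytic data and rational transit times.

Several ideas used below are known.

- Plain averaging over intervals is standard and is used in [8].
- Our weighted average tests a flow against linear functions. It can be viewed as a primal counterpart of the polynomial dual approximations of Bampou and Kuhn [3].
- Deriving duality from compactness and separation is classical [1, 5, 16]. Producing the multipliers from squared constraint violations is the approach of Korman, McCann and Seis [10] to optimal transport.
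- The patching construction is Pullan's, and we analyze it in the manner of Frank and Wolfe [7].

### 1.3 Contribution and Organization of the Paper

Section 2 proves the main theorem of [8], which is stated there as Corollary 2, Lemma 4 and Theorem 2.6. Under Assumption 1, $V[\text{CDNFP}^*]=V$. Moreover, there is a constant $K$ such that every valid partition $P$ (Definition 2.1) satisfies

$$
V[AP(P)]\le V\le V[DP(P)]\le V[AP(P)]+K\|P\|.
$$

The simplification comes from separating the two statements. We show directly that $AP(P)$ is a relaxation, by mapping each feasible flow to a solution of $AP(P)$ with exactly the same cost. We prove duality without discretizing. The discrete dual, the interpolation and the limit over partitions all disappear. The only outside result that Section 2 needs is the following textbook fact [4, Corollary 3.23].

> (H) A continuous convex function on a nonempty, closed, bounded, convex subset of a Hilbert space attains its minimum.

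The duality proof also covers instances with no valid partition, which the proof in [8] does not reach.

Section 3 is not needed for the main theorem. For feasible instances with a valid partition, it derives the convergence and strong duality results of [8]. Two points in [8] have to be made precise, namely the definition of validity and the choice of the class to be refined. Remarks 1 and 2 explain why. We do not treat the purification algorithm of [8].

## 2 Discretizations and Duality

A *partition* is a finite set $P\subset[0,T]$ containing $0$ and $T$. Its *intervals* are the sets $I=[s,e)$ between consecutive points. The letters $s,m,e,h$ always denote the start, midpoint, end and length of the interval under discussion. We write $\|P\|$ for the largest length, and $\bar P$ for $P$ together with all midpoints.

**Definition 2.1.** A partition $P$ is *valid* if it contains all breakpoints of the data and, for each arc $(i,j)$ and interval $I$, the translate $I+\lambda_{ij}(m)$ is either an interval of $P$ or disjoint from $[0,T)$.

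Cutting all intervals in the same proportions preserves validity. In particular, $\bar P$ is valid whenever $P$ is.

**Remark 1.** Definition 2.2 of [8] requires that $t\in P$ imply $t+\lambda_{ij}(t+)\in P$ when this is at most $T$, and that $t+\lambda_{ij}(t+)\in P$ imply $t\in P$. We read the first condition as applying to $\lambda_{ij}(t-)$ too, which changes nothing for constant transit times. Definition 2.1 then follows: a translate that meets $[0,T)$ has no point of $P$ in its interior and has both ends in $P$.

Without the left limits, the upper bound in [8] fails. Take $T=3$ and one arc of capacity $1$, with transit time $1$ on $[0,1)$ and $5$ afterwards. Its tail initially stores one unit. Its head has no storage capacity and has demand rate $1/2$ on $[1,3]$. Nothing arrives after time $2$, so the instance is infeasible. Yet the time-expanded network for $\{0,1,3\}$ is feasible.

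Let $P$ be valid. For a function $f$, put $f^I(\theta)=f(s+\theta h)$ for $0\le\theta<1$. Differentiating (1) gives, almost everywhere,

$$
(\dot y_i)^I=r_i(m)-\sum_{j:(i,j)\in A}x_{ij}^I+\sum_{j:(j,i)\in A}\ \sum_{J:\,J+\lambda_{ji}=I}x_{ji}^J, \tag{2}
$$

where $J$ runs over the intervals of $P$ and $\lambda_{ji}$ is evaluated on $J$. All terms are taken at the same $\theta$. Consequently, *if we average $x$ with the same weights in $\theta$ on every interval, then $\dot y$ is averaged with those weights too.*

Let $X(P)$ consist of the flows in $X$ that are constant on each interval of $P$. By (2), their storages are linear on each interval. Such a flow is therefore feasible exactly when $0\le y\le b$ holds at the points of $P$.

For $z\in X(\bar P)$, write $u$ and $w$ for its values on the first and second half of $I$. The two discretizations are

$$
\begin{aligned}
DP(P):&\quad\min\ C(x)\quad\text{over }F\cap X(P),\\
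AP(P):&\quad\min\ C_P(z):=\sum_I h\Big(\tfrac12c(s+)^\top u+\tfrac12c(e-)^\top w+d(m)^\top y_z(m)\Big)\quad\text{over }F\cap X(\bar P).
\end{aligned}
$$

These are the two finite linear programs of [8], written in rates rather than amounts of flow. Their feasible regions are bounded, so each has an optimum solution if it is feasible.

### 2.1 The Upper Bound

Since $DP(P)$ is a restriction of CDNFP, we have $V\le V[DP(P)]$. To compare $DP(P)$ with $AP(P)$, define for $z\in X(\bar P)$ and $y=y_z$

$$
\alpha_{i,I}(z)=\frac{h^2}{8}\sum_{j:(i,j)\in A}\dot c_{ij}(m)\,(u_{ij}-w_{ij})+\frac h4\,d_i(m)\big(y_i(s)-2y_i(m)+y_i(e)\big),
$$

and let $\alpha(z)=\sum_{i,I}\alpha_{i,I}(z)$. Flow rates and storage slopes are bounded uniformly over $X$. Hence there is a constant $\kappa>0$, depending only on the data, such that

$$
|\alpha_{i,I}(z)|\le\kappa h^2,\qquad\text{and so}\qquad |\alpha(z)|\le\kappa|N|T\,\|P\|. \tag{3}
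$$

**Lemma 1.** *Let $P$ be valid and $z\in F\cap X(\bar P)$. The flow $\bar z$ that equals $(u+w)/2$ on each interval $I$ belongs to $F\cap X(P)$, and $C(\bar z)=C_P(z)+2\alpha(z)$.*

*Proof.* By (2), the slope of $y_{\bar z}$ on $I$ is the mean of the two slopes of $y_z$. So the two storages agree on $P$, and $\bar z$ is feasible. The cost of $\bar z$ on $I$ is

$$
\tfrac h2\,c(m)^\top(u+w)+\tfrac h2\,d(m)^\top\big(y_z(s)+y_z(e)\big).
$$

Subtract the corresponding term of $C_P(z)$, and use $c(m)-c(s+)=c(e-)-c(m)=\frac h2\dot c(m)$. □

### 2.2 The Lower Bound

For $x\in X$, define a flow $Rx$ by its values on the two halves of each interval:

$$
u=\int_0^1 2(1-\theta)\,x^I(\theta)\,d\theta,\qquad w=\int_0^1 2\theta\,x^I(\theta)\,d\theta .
$$

Both weights are probability densities and $a$ is constant on $I$, so $Rx\in X(\bar P)$.

**Lemma 2.** *Let $P$ be valid and $x\in X$. Then $y_{Rx}=y_x$ on $P$, and $y_{Rx}(m)$ is the mean of $y_x$ over $I$. Moreover, $C_P(Rx)=C(x)$, and $Rx$ is feasible if $x$ is.*

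*Proof.* Write $y=y_x$, and let $\bar y$ be its mean over $I$. By (2) and integration by parts, the increments of $y_{Rx}$ over the two halves of $I$ are

$$
h\int_0^1(1-\theta)\,(\dot y)^I\,d\theta=\bar y-y(s)\qquad\text{and}\qquad h\int_0^1\theta\,(\dot y)^I\,d\theta=y(e)-\bar y .
$$

Both storages start at $y(0)$, so the first assertion follows by induction over the intervals. Since $c^I(\theta)=(1-\theta)c(s+)+\theta c(e-)$ and $d$ is constant on $I$,

$$
\int_I\big(c^\top x+d^\top y\big)\,dt=h\Big(\tfrac12c(s+)^\top u+\tfrac12c(e-)^\top w+d(m)^\top\bar y\Big).
$$

Summing gives $C(x)=C_P(Rx)$. Finally, if $0\le y\le b$, then $0\le\bar y\le b(m)$ because $b$ is linear on $I$. Thus $Rx$ satisfies the storage constraints on $\bar P$, and hence everywhere. □

**Theorem 2.2.** *Let $K=2\kappa|N|T$. For every valid partition $P$,*

$$
V[AP(P)]\le V\le V[DP(P)]\le V[AP(P)]+K\|P\|.
$$

*In particular, the three problems are either all feasible or all infeasible.*

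*Proof.* The first inequality follows from Lemma 2, and the second was noted above. The third is trivial if $AP(P)$ is infeasible. Otherwise, apply Lemma 1 and (3) to an optimum solution of $AP(P)$. □

### 2.3 Equality of the Primal and Dual Values

No partition is used in this subsection. This matters because a valid partition need not exist. For example, with $T=3$ and transit times $1$ and $\sqrt2$, it would contain the infinite orbit of $0$ under $t\mapsto t+\sqrt2 \bmod (1+\sqrt2)$.

Let $\eta,\mu:[0,T]\to\mathbb R^N$ be nondecreasing, right continuous and zero at $T$. Equivalently, let $d\eta,d\mu$ be finite nonnegative vector measures on $(0,T]$. They determine $\pi(t)=\mu(t)-\eta(t)+\int_t^Td(\tau)\,d\tau$, and every feasible dual solution arises from such a pair. For $x\in X$ put

$$
L(x)=C(x)+\int_0^T(y_x-b)^\top d\eta-\int_0^T y_x^\top d\mu .
$$

**Lemma 3.** *For fixed $\eta,\mu$, the largest dual value $W$ over all feasible $\rho$ equals $\min_{x\in X}L(x)$. It is attained at $\rho=(\nabla\pi-c)_+$.*

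*Proof.* For every $\tau\ge0$ we have $\int \mathbf 1_{\{\tau<t\}}\,d\pi(t)=-\pi(\tau)$. Hence (1) and Fubini's theorem give

$$
\int_0^T y_x^\top d\pi=\int_0^T(y(0)+\bar r)^\top d\pi+\int_0^T(\nabla\pi)^\top x\,dt .
$$

The definition of $\pi$ gives $L(x)=\int c^\top x\,dt-\int y_x^\top d\pi-\int b^\top d\eta$. Therefore

$$
L(x)=W+\int_0^T(c-\nabla\pi+\rho)^\top x\,dt+\int_0^T\rho^\top(a-x)\,dt. \tag{4}
$$

Both integrals are nonnegative when $\rho$ is feasible and $x\in X$. Both vanish if $\rho=(\nabla\pi-c)_+$ and $x_{ij}$ equals $a_{ij}$ where $\rho_{ij}>0$ and $0$ elsewhere. □

**Theorem 2.3 (No duality gap).** *Under Assumption 1, $V[\mathrm{CDNFP}^*]=V$. If CDNFP is feasible, it has an optimum solution.*

*Proof.* The set $X$ is nonempty, closed, bounded and convex in $L^2$. The maps $x\mapsto y_x\in L^2$ and $x\mapsto C(x)$ are continuous and affine. So $F$ is closed, bounded and convex, and (H) gives the last assertion. Since $L\le C$ on $F$, Lemma 3 gives $V[\text{CDNFP}^*]\le V$.

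For the converse, fix a real number $v<V$. By (H), some $x^\circ\in X$ minimizes

$$
\Phi(x)=(C(x)-v)_+^2+\|(y_x-b)_+\|^2+\|(-y_x)_+\|^2,
$$

where norms and inner products are those of $L^2$. We have $\Phi(x^\circ)>0$. Otherwise, as $y_{x^\circ}$ and $b$ are continuous, $x^\circ$ would be feasible with cost at most $v$. Put

$$
y^\circ=y_{x^\circ},\qquad\gamma=(C(x^\circ)-v)_+,\qquad p=(y^\circ-b)_+,\qquad q=(-y^\circ)_+ .
$$

For every $x\in X$, the derivative of $\Phi$ at $x^\circ$ in the direction $x-x^\circ$ is nonnegative, that is,

$$
\gamma\,\big(C(x)-C(x^\circ)\big)+\langle p-q,\;y_x-y^\circ\rangle\ge0 .
$$

Adding the identity $\gamma\,(C(x^\circ)-v)+\langle p,y^\circ-b\rangle-\langle q,y^\circ\rangle=\Phi(x^\circ)$ yields

$$
\gamma\,(C(x)-v)+\langle p,\;y_x-b\rangle-\langle q,\;y_x\rangle\ \ge\ \Phi(x^\circ)>0\qquad\text{for all }x\in X .
$$

Since $C$ is bounded on $X$, the left side stays positive on $X$ when $\gamma$ is replaced by a slightly larger $\gamma'>0$. Take $d\eta=(p/\gamma')\,dt$ and $d\mu=(q/\gamma')\,dt$. Dividing by $\gamma'$ shows that $L>v$ on $X$. By Lemma 3, some feasible dual solution has value greater than $v$. As $v<V$ was arbitrary, the theorem follows. □

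This completes the proof of the main theorem.

## 3 Consequences for Discretization-based Algorithms

In this section CDNFP is feasible and has a valid partition. For valid $P$ put

$$
U(P)=V[DP(P)],\qquad \delta(P)=U(P)-V[AP(P)],\qquad M=\kappa|N|T^2 .
$$

If $z$ is optimum for $AP(P)$, then Theorem 2.2, Lemma 1 and (3) give

$$
0\le\delta(P)\le2\alpha(z)\le2M. \tag{5}
$$

The two bounds enclose $V$. So $\delta(P)=0$ certifies optimality, and $\delta(P_n)\to0$ implies that both bounds converge to $V$. For repeated bisection of all intervals, convergence is immediate from Theorem 2.2.

### 3.1 The Descent Algorithm

Let $x\in F\cap X(P)$, $z\in F\cap X(\bar P)$ and $\epsilon\in[0,1]$. Cut each interval into three parts of lengths $\epsilon h/2$, $(1-\epsilon)h$ and $\epsilon h/2$. This gives a valid partition $P^\epsilon$. The *patched flow* $x^\epsilon$ takes the values $u$, $x(m)$ and $w$ on these parts.

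**Lemma 4.** *The flow $x^\epsilon$ is feasible, and $C(x^\epsilon)=(1-\epsilon)C(x)+\epsilon\,C_P(z)+\epsilon^2\alpha(z)$.*

*Proof.* By (2), the storage $y^\epsilon$ of $x^\epsilon$ has, on the three parts, the first slope of $y_z$, the slope of $y_x$, and the second slope of $y_z$. By induction over the intervals, its graph over $[s,e]$ is the polygonal line through the four points

$$
(1-\epsilon)\big(t,y_x(t)\big)+\epsilon\big(t',y_z(t')\big),\qquad (t,t')=(s,s),\ (s,m),\ (e,m),\ (e,e).
$$

These points lie in the convex set $\{(t,y): s\le t\le e,\ 0\le y\le b(t)\}$, so $x^\epsilon$ is feasible. Integrating the linear pieces gives

$$
\begin{aligned}
\int_I c^\top x^\epsilon dt&=(1-\epsilon)h\,c(m)^\top x(m)+\epsilon\tfrac h2\big(c(s+)^\top u+c(e-)^\top w\big)+\epsilon^2\tfrac{h^2}8\,\dot c(m)^\top(u-w),\\
\int_I y^\epsilon dt&=(1-\epsilon)h\,y_x(m)+\epsilon h\,y_z(m)+\epsilon^2\tfrac h4\big(y_z(s)-2y_z(m)+y_z(e)\big).
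\end{aligned}
$$

Add $d(m)^\top$ times the second line to the first, and sum over $I$. □

Now let $x$ and $z$ be optimum for $DP(P)$ and $AP(P)$. The value $\epsilon=\delta(P)/(2M)$ lies in $[0,1]$ by (5), and it shows that

$$
V\le\min_{0\le\epsilon\le1}C(x^\epsilon)\le U(P)-\frac{\delta(P)^2}{4M}. \tag{6}
$$

The *Descent Algorithm* of [8] starts from a valid $P_1$ and a flow $x\in F\cap X(P_1)$. In iteration $n$ it computes an optimum solution $z$ of $AP(P_n)$, and stops if $C(x)=C_{P_n}(z)$. Otherwise it chooses $\epsilon\in[0,1]$ minimizing $C(x^\epsilon)$, sets $P_{n+1}=P_n^\epsilon$, and replaces $x$ by an optimum solution of $DP(P_{n+1})$.

**Theorem 3.1.** *The Descent Algorithm either stops with an optimum flow, or both $V[DP(P_n)]$ and $V[AP(P_n)]$ converge to $V$.*

*Proof.* If it stops, $x$ is optimum by Theorem 2.2. Otherwise, (6) gives $\delta(P_n)^2\le4M\big(U(P_n)-U(P_{n+1})\big)$ for $n\ge2$. Hence $\sum_{n\ge2}\delta(P_n)^2\le4M(U(P_2)-V)$, and $\delta(P_n)\to0$. □

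The additional assumption of constant transit times, made for this algorithm in [8], is not needed. The same lemmas also give dual attainment, as in Theorem 3.3 of [8].

**Theorem 3.2 (Strong duality).** *Suppose that CDNFP has an optimum solution $x^*\in X(P)$ for some valid $P$. Then $\mathrm{CDNFP}^*$ has a solution of value $V$ that is linear on each interval of $P$.*

*Proof.* We have $U(P)=V$, so (6) gives $V[AP(P)]=V$. By finite linear programming duality for the storage constraints of $AP(P)$, there are vectors $p_t,q_t\ge0$ with

$$
C_P(z)+\sum_{t\in\bar P\setminus\{0\}}\Big(p_t^\top\big(y_z(t)-b(t)\big)-q_t^\top y_z(t)\Big)\ge V\qquad\text{for all }z\in X(\bar P).
$$

Let $d\eta$ have an atom $p_t$ at each $t\in P\setminus\{0\}$ and density $p_m/h$ on each interval. Define $d\mu$ from $q$ in the same way. By Lemma 2, the left side at $z=Rx$ equals $L(x)$. Thus $L\ge V$ on $X$, and Lemma 3 gives a dual solution with $W=V$.

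The functions $\pi$ and $\eta$ are linear on each interval, and by validity so is $\nabla\pi-c$. It remains to consider $\rho=(\nabla\pi-c)_+$. Since $W\le L(x^*)\le C(x^*)=W$, both integrals in (4) vanish at $x^*$. So, almost everywhere, $x^*_{ij}=a_{ij}$ where $(\nabla\pi-c)_{ij}>0$, and $x^*_{ij}=0$ where $(\nabla\pi-c)_{ij}<0$.

Recall that $x^*$ is constant on $I$. If $a_{ij}>0$ on $I$, only one of these two signs can occur there, so $\rho_{ij}$ is linear on $I$. If $a_{ij}=0$ on $I$, replace $\rho_{ij}$ on $I$ by its supremum. This preserves feasibility and $W$. □

### 3.2 The Adaptive Algorithms

In iteration $n$, the *Adaptive Discretization (AD) Algorithm* solves $DP(P_n)$ and $AP(P_n)$, and stops if $\delta(P_n)=0$. Otherwise, let $z$ be the solution found for $AP(P_n)$. The pairs $(i,I)$ are divided into classes $\ell$, with errors $\alpha_\ell=\sum_{(i,I)\in\ell}\alpha_{i,I}(z)$. In [8] the classes come from a connectedness relation, but our proof allows any division. We require only the following rule.

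> (R) The partition $P_{n+1}\supseteq P_n$ is valid and contains the midpoint of every interval occurring in some class with largest $\alpha_\ell$.

The variant with removal of breakpoints (ADR) has a parameter $0\le\beta<1$. Before solving $AP$, it may pass to another valid partition on whose intervals the current optimum solution of $DP$ is still constant. After the first removal, it does so only when the latest gap is less than $\beta$ times the gap that triggered the previous removal. For ADR, $P_n$ denotes the partition on which $AP$ is solved.

**Remark 2.** In [8] a class with $\alpha_\ell>0$ is refined, but it is not specified which one. Definition 3.5 of [8] also links copies of the same node at different times. With these links every class meets every interval, so every choice satisfies (R).

If the classes are generated by arcs alone, some rule is necessary. Take one arc with capacity $1$ and transit time $0$, with free and ample storage, and with cost $t-\frac13$ on $[0,1)$ and $t-\frac43$ on $[1,2]$. Start from $\{0,1,2\}$. The interval containing $\frac13$ always has error $h^2/8>0$. If only that interval is ever bisected, then $[1,2)$ contributes $\frac16$ to the gap forever.

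**Theorem 3.3.** *Under rule (R), each of AD and ADR either stops with an optimum flow, or both $V[DP(P_n)]$ and $V[AP(P_n)]$ converge to $V$.*

*Proof.* Stopping certifies optimality, so suppose that the algorithm does not stop.

Consider AD first. Let $\omega_n=\max_\ell\alpha_\ell$, which is positive by (5), and put $H_\ell=\sum_{(i,I)\in\ell}h$. We have $\alpha_\ell\le\omega_n$, and $\alpha_\ell\le\kappa H_\ell^2$ by (3). Hence $\alpha_\ell\le\sqrt{\kappa\omega_n}\,H_\ell$. Summing over the classes and using (5),

$$
\delta(P_n)\le2|N|T\sqrt{\kappa\omega_n}.
$$

Let $\sigma(P)=\sum_Ih^2$. Adding points never increases $\sigma$, and bisecting $I$ lowers it by $h^2/2$. Each interval occurs at most $|N|$ times in a class, so (3) and (R) give

$$
\omega_n\le2\kappa|N|\big(\sigma(P_n)-\sigma(P_{n+1})\big).
$$

Thus $\sum_n\omega_n<\infty$, and $\delta(P_n)\to0$.

For ADR with finitely many removals, this argument applies after the last one. If there are infinitely many removals, the gaps that trigger them tend to zero, so $U(P_n)\to V$ along a subsequence. Both refinement and removal keep the current flow available, so $U(P_n)$ is nonincreasing and the whole sequence converges to $V$. Finally, (6) gives $\delta(P_n)^2\le4M(U(P_n)-V)\to0$. □
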